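\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,mathtools,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
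\newcommand{\bn}{\mathbf{n}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bone}{\mathbf{1}}\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bDelta}{\bm{\Delta}}\newcommand{\bPsi}{\bm{\Psi}}\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\bGamma}{\bm{\Gamma}}\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\bpsi}{\bm{\psi}}\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bell}{\bm{\ell}}\newcommand{\bpi}{\bm{\pi}}
\newcommand{\tX}{\tilde{\bX}}\newcommand{\tG}{\tilde{\bG}}\newcommand{\barx}{\bar{\bx}}
\newcommand{\bbR}{\mathbb{R}}\newcommand{\calO}{\mathcal{O}}\newcommand{\calB}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{Tr}

\begin{document}
\title{A Short Proof of the Convergence Guarantees for\\ Double Averaging and Gradient Projection}
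\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the DAGP algorithm of Shahriari-Mehr and Panahi for decentralized optimization with smooth convex objectives and local constraints. Their main theorem bounds the consensus error, the feasibility gap and the optimality gap when a certain matrix pencil is \emph{proper}. As stated, the theorem has a proof of a few lines: the pencil always has a multiple zero at $z=1$, which properness forbids. Since this says nothing about the algorithm, we also give a short direct proof of the three bounds under two conditions that can be met. The first follows from the realness of the zeros of the pencil, which is one part of properness. The second asks DAGP to converge on a single quadratic problem, and for the usual gossip matrices and parameters it follows from the first. Both hold whenever the aggregate lower bound behind the original proof holds. We stop the algorithm, continue it on the quadratic problem, and apply Parseval's identity. This also improves the optimality gap from $\calO(1/\sqrt K)$ to $\calO(1/K)$.
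\end{abstract}

\section{Introduction}

Suppose that $M$ agents, linked by a communication network, wish to solve
\begin{equation}\label{eq:problem}
\min_{\bx\in\bbR^m}\ \frac1M\sum_{v=1}^M f^v(\bx)\qquad\text{s.t.}\quad \bx\in\bigcap_{v=1}^M S^v,
\end{equation}
and that agent $v$ knows only $f^v$ and $S^v$. Double Averaging and Gradient Projection (DAGP) \cite{SP,SBP} is a method for this task with a fixed step-size. The main result of Shahriari-Mehr and Panahi \cite[Theorem~2]{SP} gives its rates of convergence without strong convexity.\footnote{All statements and numbers quoted from \cite{SP} refer to the arXiv text. We have not compared it with the journal version.}

Their proof reduces the rates to a lower bound on an indefinite quadratic sum, called the aggregate term. That bound \cite[Lemma~2]{SP} is the hard part. It is approached through the KKT conditions of a nonconvex control problem, the general solution of a forward--backward recurrence, an asymptotic estimate of a determinant, and a continuity argument in a Lagrange multiplier. These steps take four auxiliary lemmas and a five-part hypothesis, called properness. We replace them by one use of Parseval's identity.

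\subsection{Contributions}
\begin{itemize}
\item We prove the theorem exactly as stated (Theorem~\ref{thm:orig}) in a few lines. The proof reveals a defect in the statement: the matrices of DAGP are never proper.
\item We prove the three bounds of that theorem under two satisfiable conditions (Theorem~\ref{thm:main}). This is the main argument of the paper. It does not rely on the defect, or on any result of \cite{SP} or of control theory. It gives $\calO(1/K)$ for the optimality gap and $\calO(1/K^2)$ for the squared consensus and feasibility errors, for every $K\ge1$.
\item We show that no generality is lost: every hypothesis that yields the aggregate lower bound implies our conditions (Proposition~\ref{prop:scope}). Thus Theorem~\ref{thm:main} covers every repair of properness under which \cite[Lemma~2]{SP} is valid. We also give explicit admissible parameters for every connected undirected graph.
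\end{itemize}
We do not obtain a guarantee for every directed graph. Section~\ref{ex:cycle} shows that the aggregate term of \cite{SP} cannot provide one.

\subsection{Literature Review}
\subsubsection{Analyses of DAGP}
The algorithm and the matrices $\bR,\bS,\bP$ below first appeared in \cite{SBP}, with a different spectral hypothesis. Properness was introduced in \cite{SP}, and the same method was applied to an asynchronous algorithm in \cite{ASY}. We know of no other analysis of these rates. The one-step inequality and the linear dynamics in Section~\ref{sec:derive} are due to these authors, and we rederive them for completeness.

\subsubsection{Frequency-domain and primal--dual methods}
The idea of combining a frequency inequality with one stable continuation of a trajectory belongs to Popov \cite{Popov} and Yakubovich \cite{Yak}. Our condition (C2) is an instance of their \emph{minimal stability}, and Lemma~\ref{lem:bound} is a close relative of Popov's hyperstability theorem. Gannot \cite{Gannot}, following the control viewpoint of \cite{LRP}, applies that theorem to gradient methods. Its general proof needs the Kalman--Yakubovich--Popov lemma, a controllability reduction and a normal form. Here inequality \eqref{eq:obs} makes all three unnecessary. The symmetry $z\leftrightarrow1/z$ in Section~\ref{sec:proof1} is familiar from linear-quadratic control \cite{PLS}, and the Appendix uses classical arguments about positive real functions. Finally, deducing an $\calO(1/K)$ consensus error from bounded dual variables is a standard primal--dual device. Such rates are known for other decentralized methods; see, e.g., \cite{Guo}.

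\subsection{Paper organization}
Section~\ref{sec:setup} recalls the setting. Section~\ref{sec:conv} states both theorems and contains their complete proofs. Section~\ref{sec:examples} and the Appendix examine the hypotheses and are not used in those proofs.

\subsection{Notation}
A matrix such as $\bX_k\in\bbR^{M\times m}$ has the local vectors $\bx_k^v$ as its rows. Norms and inner products are Euclidean (Frobenius for matrices and tuples of matrices). We write $\bJ=\bI-\frac1M\bone\bone^T$ and $\He\bT=\frac12(\bT+\bT^H)$, where $H$ denotes the conjugate transpose. For a closed convex set $S$, $\mathrm P_S$ is the projection onto $S$ and $\partial I_S(\bx)$ is the normal cone at $\bx$. The relation $a\lesssim b$ means $a\le\kappa b$, where $\kappa$ depends only on the data $\bW,\bQ,L,\mu,\rho,\alpha$ introduced next.

\section{Problem Setup and the DAGP Method}\label{sec:setup}

\subsection{Problem setup}
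We work under the assumptions of \cite{SP}.

\begin{assumption}\label{ass:obj}
Each $f^v$ is convex and has an $L$-Lipschitz gradient, with $L>0$. Each $S^v$ is a closed convex set.
\end{assumption}

\begin{assumption}\label{ass:opt}
Problem \eqref{eq:problem} has a solution $\bx^*$ with normal vectors $\bn^v\in\partial I_{S^v}(\bx^*)$ such that the vectors $\bg_*^v\coloneqq\nabla f^v(\bx^*)+\bn^v$ sum to zero.
\end{assumption}

\begin{assumption}\label{ass:graph}
The gossip matrices $\bW,\bQ\in\bbR^{M\times M}$ follow the sparsity pattern of a fixed, strongly connected directed graph with self-loops. They satisfy $\bW\bone=\bzero$, $\bone^T\bQ=\bzero^T$ and $\ker\bQ=\ker\bW^T$.
\end{assumption}

\subsection{The algorithm}
Fix $\mu,\rho,\alpha>0$, and let $\nabla\mathbf f_k$ have rows $\nabla f^v(\bx_k^v)$. From any $\bX_0$ and $\bG_0=\bH_0=\bO$, DAGP computes
\begin{align}
\bZ_{k+1}&=(\bI-\bW)\bX_k-\mu(\nabla\mathbf f_k-\bG_k),\qquad \bx_{k+1}^v=\mathrm P_{S^v}(\bz_{k+1}^v),\label{eq:z}\\
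\bG_{k+1}&=\bG_k+\rho\big[\nabla\mathbf f_k-\bG_k+\tfrac1\mu(\bZ_{k+1}-\bX_{k+1})\big]+\alpha(\bH_k-\bG_k),\label{eq:g}\\
\bH_{k+1}&=\bH_k-\bQ(\bH_k-\bG_k).\label{eq:h}
\end{align}
The rates concern the averages $\barx_K^v=\frac1K\sum_{k=0}^{K-1}\bx_k^v$ and $\barx_K=\frac1M\sum_v\barx_K^v$.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Convergence rate of DAGP}
For a constant $\eta>0$, the matrices of \cite{SP} are
\[
\bR=\begin{bmatrix}
\bO&\bO&\bO&\bO\\
\bI&\bO&\bO&\bO\\
-\frac\rho\mu\bI&\frac\rho\mu(\bI-\bW)&\bI&\alpha\bI\\
\frac\rho\mu\bI&-\frac\rho\mu(\bI-\bW)&\bO&(1-\alpha)\bI-\bQ
\end{bmatrix},\qquad
\bP=\begin{bmatrix}\bI\\ \bO\\ \bO\\ \bO\end{bmatrix},
\]
\[
\bS=\begin{bmatrix}
(1-\frac{L\mu}2)\bI-M\eta\bJ&\frac{L\mu}2\bI-\frac12(\bI-\bW)&-\frac\mu2\bI&\bO\\
\frac{L\mu}2\bI-\frac12(\bI-\bW^T)&-\frac{L\mu}2\bI&\bO&\bO\\
-\frac\mu2\bI&\bO&\bO&\bO\\
\bO&\bO&\bO&\bO
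\end{bmatrix}.
\]

\begin{definition}\label{def:proper}
For $\beta>0$, let $Z_\beta$ be the set of nonzero complex zeros of $\det\bF_\beta$, where
\[
\bF_\beta(z)=\begin{bmatrix}z\bS&\bI-z\bR^T\\ z\bI-\bR&-\frac1\beta\bP\bP^T\end{bmatrix}.
\]
For $(\bS,\bR,\bP)$ to be \emph{proper}, every element of $Z_\beta$ must be a real and simple zero. The four further clauses of \cite[Definition~5]{SP} concern null vectors and the limits $z\to0$ and $\beta\to0$. We never use them.
\end{definition}

The following is \cite[Theorem~2]{SP}. Throughout, $C_2=(\sum_v\|\bg_*^v\|^2)^{1/2}$.

\begin{theorem}\label{thm:orig}
Suppose that Assumptions~\ref{ass:obj}--\ref{ass:graph} hold, that $(\bS,\bR,\bP)$ is proper, and that $C>-\lambda_{\min}(\bS)$. There is a constant $C_0$, depending on the initial point, such that for all large $K$ and all $v$,
\begin{align}
&\textbf{Consensus:}&&\|\barx_K-\barx_K^v\|^2\le\frac{C_0C}{\eta MK},\label{eq:o1}\\
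&\textbf{Feasibility gap:}&&\dist^2(\barx_K,S^v)=\calO(1/K),\label{eq:o2}\\
&\textbf{Optimality gap:}&&\Big|\sum_vf^v(\barx_K^v)-\sum_vf^v(\bx^*)\Big|\le\frac{C_0C}{\mu K}+\sqrt{\frac{C_0CC_2}{\eta MK}}.\label{eq:o3}
\end{align}
Moreover, $\dist^2(\barx_K,\bigcap_vS^v)=\calO(1/K)$.
\end{theorem}

We shall see that the requirement of \emph{simple} zeros can never be met. We therefore also work with the following two conditions.
\begin{itemize}
\item[] \textbf{(C1)} Only finitely many points of the unit circle lie in $\bigcup_{\beta>0}Z_\beta$. This holds, in particular, if the zeros are real.
\item[] \textbf{(C2)} On the \emph{test problem} $f^v(\bx)=\frac L2\|\bx\|^2$, $S^v=\bbR^m$, the linear iteration \eqref{eq:z}--\eqref{eq:h} tends to zero from every $(\bX_0,\bG_0,\bH_0)$ with $\bone^T\bH_0=\bzero^T$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:obj}--\ref{ass:graph}, (C1) and (C2) hold. Put
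\[
D^2=\sum_v\|\bx_0^v-\bx^*\|^2+C_2^2,\qquad D_1=\sum_v|\langle\bn^v,\bx_0^v-\bx^*\rangle|.
\]
There is $\kappa>0$, depending only on $\bW,\bQ,L,\mu,\rho,\alpha$, such that for all $K\ge1$ and all $v$,
\[
\|\barx_K-\barx_K^v\|\le\frac{\kappa D}K,\qquad
\dist(\barx_K,S^v)\le\frac{\kappa D}K,\qquad
\Big|\sum_vf^v(\barx_K^v)-\sum_vf^v(\bx^*)\Big|\le\frac{\kappa D^2+D_1}K.
\]
In particular, \eqref{eq:o1}--\eqref{eq:o3} hold for every $C>-\lambda_{\min}(\bS)$ and $K\ge\kappa\eta M/\mu$, with $C_0=2(\kappa D^2+D_1)/L$.
\end{theorem}

The next statement, proved in the Appendix, describes when the two conditions hold. Trajectories and the matrices $\bPsi_k$ are defined in Section~\ref{sec:derive}.

\begin{proposition}\label{prop:scope}
Let Assumption~\ref{ass:graph} hold.
\begin{itemize}
\item[(a)] If the aggregate term $\sum_{k<K}\langle\bPsi_k,\bS\bPsi_k\rangle$ is bounded below in $K$ along every trajectory, as in the conclusion of \cite[Lemma~2]{SP}, then (C1) and (C2) hold.
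\item[(b)] Let $\bW,\bQ$ be irreducible with nonpositive off-diagonal entries, and let $(1-\alpha)\bI-\bQ$ have spectral radius below $1$. Then (C1) implies (C2).
\item[(c)] Let $\bW=\bQ$ be symmetric and irreducible, with nonpositive off-diagonal entries, eigenvalues in $[0,1]$, and least positive eigenvalue $w_2$. Then (C1) and (C2) hold if
\[
\alpha\le\tfrac12,\qquad M\eta+2\rho\le\min\{w_2,\ 1-2L\mu\}.
\]
\end{itemize}
\end{proposition}

\begin{remark}[Admissible hyper parameters]
The scaled Laplacians used in \cite{SP} have $q_{vv}\le\frac12$, so by Gershgorin's theorem part (b) applies whenever $\alpha<1$. In that setting \emph{realness of the zeros alone} gives all the bounds of Theorem~\ref{thm:main}. Part (c) covers the example in \cite[Remark~2]{SP}, where $M=4$, $L=\eta=0.1$, $\mu=10^{-2}$, $\rho=10^{-6}$, $\alpha=\frac12$, and this scaling gives $w_2=\frac23$.
\end{remark}

\begin{remark}[The constant $C_0$]
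The statement in \cite{SP} leaves $C_0$ unspecified, and its proof takes $C_0=\|\bPsi_0\|^2$. If $C_2>0$, our faster rates give \eqref{eq:o1}--\eqref{eq:o3} for large $K$ with this value too. If $C_2=0$, this value can fail, because the averages include $\bx_0^v$. Indeed, take $f^v(x)=x$, $S^v=[0,\infty)$, $\bn^v=-1$ and $x_0^v=t$ with $t>0$ small. The optimality gap is at least $Mt/K$, whereas $\|\bPsi_0\|^2=Mt^2$.
\end{remark}

\begin{remark}[Distance to the intersection]
The last sentence of Theorem~\ref{thm:orig} is presented in \cite{SP} as a consequence of \eqref{eq:o2}. This inference needs a constraint qualification, and Section~\ref{ex:tangent} shows that the sentence can fail under (C1) and (C2). Suppose that some point lies in all the polyhedral $S^v$ and in the relative interiors of the others. Then, on each bounded set, $\dist(\cdot,\bigcap_vS^v)$ is at most a constant times $\max_v\dist(\cdot,S^v)$ \cite{BBL}. The iterates are bounded by Lemma~\ref{lem:bound}, so in this case Theorem~\ref{thm:main} gives $\dist^2(\barx_K,\bigcap_vS^v)=\calO(1/K^2)$.
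\end{remark}

\subsection{Proof of Theorem~\ref{thm:orig}}\label{sec:proof1}
For any $\beta>0$ we have $\det\bF_\beta(z)=z^{4M}d(z)$, where
\begin{equation}\label{eq:Gamma}
d(z)=\det\bGamma(z),\qquad
\bGamma(z)=\begin{bmatrix}\bS&z^{-1}\bI-\bR^T\\ z\bI-\bR&-\frac1\beta\bP\bP^T\end{bmatrix}.
\end{equation}
Since $\bGamma(z)^T=\bGamma(1/z)$, we have $d(z)=d(1/z)$, and hence $d'(1)=0$. Since $\bone^T\bQ=\bzero^T$, the vector $\bell=(\bzero,\bzero,\bone,\bone)$ satisfies $\bR^T\bell=\bell$ and $\bP^T\bell=\bzero$. Thus $\bGamma(1)$ annihilates $(\bzero,\bell)$, and $d(1)=0$. So $1$ belongs to $Z_\beta$ and is not a simple zero. The matrices are therefore never proper, and Theorem~\ref{thm:orig} holds vacuously.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Deriving the aggregate term}\label{sec:derive}
Let $\tX_k$ and $\tG_k$ have rows $\bx_k^v-\bx^*$ and $\bg_k^v-\bg_*^v$. Put
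\[
\bDelta_k=\bH_k-\bG_k,\qquad \bxi_k=(\tX_k,\tG_k,\bDelta_k),\qquad \bE_k=\tX_{k+1}-(\bI-\bW)\tX_k,
\]
so that $\|\bxi_0\|=D$. By \eqref{eq:z} and $\bW\bone=\bzero$,
\begin{equation}\label{eq:elim}
\mu\nabla\mathbf f_k+\bZ_{k+1}-\bX_{k+1}=\mu\bG_k-\bE_k.
\end{equation}
Hence \eqref{eq:g} and \eqref{eq:h}, with $\bone^T\bQ=\bzero^T$ and $\sum_v\bg_*^v=\bzero$, give
\begin{equation}\label{eq:dyn}
\begin{gathered}
\tG_{k+1}=\tG_k-\tfrac\rho\mu\bE_k+\alpha\bDelta_k,\qquad
\bDelta_{k+1}=\big((1-\alpha)\bI-\bQ\big)\bDelta_k+\tfrac\rho\mu\bE_k,\\
\bone^T(\tG_k+\bDelta_k)=\bzero^T.
\end{gathered}
\end{equation}
Call \emph{any} sequence $(\bxi_k)_{k\ge0}$ satisfying \eqref{eq:dyn} a \emph{trajectory}. Trajectories form a linear space. For each of them, let $\bPsi_k$ stack $\tX_{k+1},\tX_k,\tG_k,\bDelta_k$, and define
\[
A_k=\langle\tX_{k+1},\bE_k-\mu\tG_k\rangle-\tfrac{L\mu}2\|\tX_{k+1}-\tX_k\|^2.
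\]
The definitions of $\bR,\bP,\bS$ say that
\begin{equation}\label{eq:RS}
\bPsi_{k+1}=\bR\bPsi_k+\bP\tX_{k+2},\qquad
A_k=\langle\bPsi_k,\bS\bPsi_k\rangle+M\eta\|\bJ\tX_{k+1}\|^2.
\end{equation}

We measure progress by the convex function
\begin{equation}\label{eq:Phi}
\Phi(\bX)=\sum_v\big[f^v(\bx^v)-f^v(\bx^*)-\langle\bg_*^v,\bx^v-\bx^*\rangle\big]\ \ge\ -\sum_v\langle\bn^v,\bx^v-\bx^*\rangle.
\end{equation}
The right side is nonnegative if $\bx^v\in S^v$ for all $v$, so $\Phi(\bX_k)\ge0$ for $k\ge1$. Convexity, smoothness and the projection step give
\begin{align*}
f^v(\bx_{k+1}^v)-f^v(\bx^*)&\le\langle\nabla f^v(\bx_k^v),\bx_{k+1}^v-\bx^*\rangle+\tfrac L2\|\bx_{k+1}^v-\bx_k^v\|^2,\\
0&\le\langle\bz_{k+1}^v-\bx_{k+1}^v,\bx_{k+1}^v-\bx^*\rangle.
\end{align*}
Add $\mu$ times the first line to the second, sum over $v$, and use \eqref{eq:elim}. Along the run of DAGP, this yields
\begin{equation}\label{eq:step}
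A_k\le-\mu\Phi(\bX_{k+1}).
\end{equation}

\subsubsection{Bounding the aggregate term}
We first treat trajectories that start at zero and return to zero.

\begin{lemma}\label{lem:parseval}
Under (C1), every geometrically decaying trajectory with $\bxi_0=\bzero$ has $\sum_{k\ge0}A_k\ge0$.
\end{lemma}
\begin{proof}
Let $\chi(z)=\det(z\bI-\bR)$, $\bV(z)=(z\bI-\bR)^{-1}\bP$ and $\bTheta(z)=\bV(1/z)^T\bS\bV(z)$. Exchange the block rows in \eqref{eq:Gamma}, take the Schur complement of $z\bI-\bR$, and use $\det(\bI+\mathbf{AB})=\det(\bI+\mathbf{BA})$. This gives
\begin{equation}\label{eq:det}
\det\bF_\beta(z)=z^{4M}\chi(z)\chi(1/z)\det\big(\bI+\beta^{-1}\bTheta(z)\big).
\end{equation}
If $|z|=1$ and $\chi(z)\ne0$, then $\bTheta(z)=\bV(z)^H\bS\bV(z)$ is Hermitian, and by \eqref{eq:det} it has the eigenvalue $-\beta$ exactly when $z\in Z_\beta$. So (C1) is equivalent to
\begin{equation}\label{eq:fdi}
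\bTheta(z)\succeq0\quad\text{for all but finitely many $z$ with $|z|=1$.}
\end{equation}
Now let $\hat\bPsi(z)=\sum_{k\ge0}\bPsi_kz^{-k}$. Since $\bPsi_0=\bP\tX_1$, \eqref{eq:RS} gives $(z\bI-\bR)\hat\bPsi(z)=\bP\bU(z)$ with $\bU(z)=\sum_{k\ge1}\tX_kz^{2-k}$. By \eqref{eq:RS} and Parseval's identity,
\[
\sum_{k\ge0}A_k\ge\sum_{k\ge0}\langle\bPsi_k,\bS\bPsi_k\rangle
=\frac1{2\pi}\int_0^{2\pi}\tr\big[\bU^H\bTheta\bU\big](e^{it})\,dt\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bound}
Under (C1) and (C2), the run of DAGP satisfies $\sup_k\|\bxi_k\|\lesssim D$ and $\sum_{k\ge1}\Phi(\bX_k)\lesssim D^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:elim}, the runs on the test problem are the trajectories with
\begin{equation}\label{eq:test}
\bE_k-\mu\tG_k=-L\mu\tX_k.
\end{equation}
They are the orbits of one linear map, which acts on each column separately and has spectral radius below $1$ by (C2). Along them, $A_k=-\frac{L\mu}2(\|\tX_k\|^2+\|\tX_{k+1}\|^2)$. Also, $\bxi_k$ is a fixed linear function of $\tX_k,\tX_{k+1},\tX_{k+2}$: equation \eqref{eq:test} determines $\tG_k$ and $\tG_{k+1}$, and then the first equation of \eqref{eq:dyn} determines $\bDelta_k$. So there is $\epsilon>0$, depending only on $\bW,L,\mu,\rho,\alpha$, such that every test run satisfies
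\begin{equation}\label{eq:obs}
A_k\le0,\qquad A_k+A_{k+1}\le-\epsilon\|\bxi_k\|^2.
\end{equation}

For $K\ge0$, let $\bxi^{(K)}$ be the trajectory that follows the actual run up to $\bxi_K$ and continues from there as a test run. It decays geometrically. Let $\calB$ be the symmetric bilinear form on geometrically decaying trajectories with $\calB(\bxi,\bxi)=\sum_{k\ge0}A_k$. Using \eqref{eq:step} for $k<K$ and \eqref{eq:obs} for $k\ge K$, we get
\begin{equation}\label{eq:splice}
\calB(\bxi^{(K)},\bxi^{(K)})\le-\mu\sum_{k=1}^K\Phi(\bX_k)-\epsilon\|\bxi_K\|^2.
\end{equation}
In particular $\calB(\bxi^{(0)},\bxi^{(0)})\le0$. The difference $\bxi^{(K)}-\bxi^{(0)}$ starts at zero, so Lemma~\ref{lem:parseval} gives
\begin{equation}\label{eq:diff}
0\le\calB(\bxi^{(K)}-\bxi^{(0)},\bxi^{(K)}-\bxi^{(0)})\le\calB(\bxi^{(K)},\bxi^{(K)})+2\big|\calB(\bxi^{(K)},\bxi^{(0)})\big|.
\end{equation}
Put $r_K=\max_{k\le K}\|\bxi_k\|$. By (C2),
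\[
\big|\calB(\bxi^{(K)},\bxi^{(0)})\big|\lesssim\sup_k\|\bxi_k^{(K)}\|\cdot\sum_k\|\bxi_k^{(0)}\|\lesssim r_KD.
\]
Together with \eqref{eq:splice} and \eqref{eq:diff}, this shows that for every $K\ge0$,
\[
\sum_{k=1}^K\Phi(\bX_k)+\|\bxi_K\|^2\lesssim r_KD.
\]
All terms on the left are nonnegative, and the right side is nondecreasing in $K$. Hence $r_K^2\lesssim r_KD$. Thus $r_K\lesssim D$, and both claims follow.
\end{proof}

\subsubsection{Obtaining the rates}
\emph{Consensus.} Let $\bY_k=\frac\rho\mu\bQ\tX_k+\bQ\tG_k+\alpha(\tG_k+\bDelta_k)$. By \eqref{eq:dyn},
\[
\tfrac\rho\mu\bQ\bW\bX_k=\bY_k-\bY_{k+1}.
\]
Averaging over $k<K$ and using Lemma~\ref{lem:bound} gives $\|\bQ\bW\bar\bX_K\|\lesssim D/K$, where $\bar\bX_K$ has rows $\barx_K^v$.

The kernel of $\bQ\bW$ is spanned by $\bone$. Indeed, if $\bQ\bW\by=\bzero$, then the constant sequence $(\by,\ L\by+\frac1\mu\bW\by,\ \frac\rho{\alpha\mu}\bW\by)$ satisfies \eqref{eq:test} and both recursions in \eqref{eq:dyn}. If the kernel had dimension two or more, some $\by\ne\bzero$ would also satisfy the remaining scalar equation of \eqref{eq:dyn}, contrary to (C2). Therefore
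\begin{equation}\label{eq:cons}
\Big(\sum_v\|\barx_K^v-\barx_K\|^2\Big)^{1/2}=\|\bJ\bar\bX_K\|\lesssim\|\bQ\bW\bar\bX_K\|\lesssim D/K.
\end{equation}

\emph{Feasibility gap.} The distance to $S^v$ is convex and vanishes at $\bx_k^v$ for $k\ge1$. So $\dist(\barx_K^v,S^v)\le D/K$, and \eqref{eq:cons} gives $\dist(\barx_K,S^v)\lesssim D/K$.

\emph{Optimality gap.} Smoothness gives $\Phi(\bX_0)\le\frac L2D^2+D_1$. The affine lower bound in \eqref{eq:Phi} is nonnegative at $\bX_k$ for $k\ge1$ and is at least $-D_1$ at $\bX_0$. With Jensen's inequality, we obtain
\[
-D_1\le K\Phi(\bar\bX_K)\le D_1+\tfrac L2D^2+\sum_{k\ge1}\Phi(\bX_k),
\]
and the last sum is $\lesssim D^2$ by Lemma~\ref{lem:bound}. Since $\sum_v\bg_*^v=\bzero$,
\[
\sum_vf^v(\barx_K^v)-\sum_vf^v(\bx^*)=\Phi(\bar\bX_K)+\sum_v\langle\bg_*^v,\barx_K^v-\barx_K\rangle.
\]
The final sum has modulus at most $C_2\|\bJ\bar\bX_K\|\lesssim D^2/K$. This proves the three bounds.

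Finally, $\bS$ has the diagonal entry $-L\mu/2$, so $C>L\mu/2$ and $C_0C\ge\mu(\kappa D^2+D_1)$. Hence the three bounds imply \eqref{eq:o1}--\eqref{eq:o3} for $K\ge\kappa\eta M/\mu$.\qed

\section{Examples}\label{sec:examples}
Three examples show the limits of the result. The first and third use formulas from the Appendix.

\subsection{A stability condition cannot be omitted}
Take $M=m=1$, $\bW=\bQ=0$, $L\mu=\rho=\frac12$ and $\alpha=3$. With $c=(z+1/z)/2$, formulas \eqref{eq:det}, \eqref{eq:Theta}, \eqref{eq:mode} and \eqref{eq:r0} give
\[
\det\bF_\beta(z)=\frac{2z^4}\beta(1-c)\big[\beta(5+4c)+(1-c)(4+3c)\big].
\]
The bracket is a concave quadratic in $c$ that is positive at $c=\pm1$. It has one root above $1$ and one below $-1$. So for every $\beta>0$ all zeros are real, and all except $z=1$ are simple.

On the test problem, however, $(x_k,\mu g_k)$ evolves by the matrix $\left[\begin{smallmatrix}1/2&1\\1/4&-5/2\end{smallmatrix}\right]$, whose eigenvalues are $-1\pm\sqrt{5/2}$. Neither coordinate vector is an eigenvector, so $|\bar x_K|\to\infty$ when $x_0=1$. Thus real and simple zeros away from $z=1$ do not by themselves imply convergence.

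\subsection{The distance to the intersection can decay slowly}\label{ex:tangent}
Take $M=m=2$, $f^v=0$, and parameters as in Proposition~\ref{prop:scope}(c), so that $\alpha+\rho\le1$. Let $S^1=\{(p,t):t\ge p^6\}$ and $S^2=\{(p,t):t\le-p^6\}$. The only feasible point is $\bx^*=\bzero$, and Assumption~\ref{ass:opt} holds with $\bn^v=\bzero$.

Start both agents at $(1,0)$. By symmetry, the first coordinates of $\bx_k^v,\bg_k^v,\bh_k^v$ are $p_k,\gamma_k,0$ for both $v$. Write $\bz_{k+1}^1-\bx_{k+1}^1=\lambda_k(6p_{k+1}^5,-1)$. By Lemma~\ref{lem:bound}, $0\le6\lambda_k\le b$ for some constant $b$. The iteration reads
\[
p_{k+1}(1+6\lambda_kp_{k+1}^4)=p_k+\mu\gamma_k,\qquad
\gamma_{k+1}=(1-\alpha-\rho)\gamma_k+\tfrac{6\rho}\mu\lambda_kp_{k+1}^5.
\]
By induction, $p_k>0$ and $\gamma_k\ge0$. Hence $p_k^{-4}\ge p_{k+1}^{-4}(1+bp_{k+1}^4)^{-4}\ge p_{k+1}^{-4}-4b$, and so $p_k\ge(1+4bk)^{-1/4}$. It follows that $\dist^2(\barx_K,S^1\cap S^2)\ge(1+4bK)^{-1/2}$.

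\subsection{The aggregate lower bound fails on a directed cycle}\label{ex:cycle}
The proof of Proposition~\ref{prop:scope}(b) shows that, whenever $\alpha\bI+\bQ$ is invertible, (C1) forces $\bN=\bQ(\alpha\bI+\bQ)^{-1}\bW$ to be symmetric. Let $\bW=\bQ$ be half the Laplacian of the directed $3$-cycle. It has the eigenvalue $w=(1-e^{2\pi i/3})/2$, of argument $-\pi/6$. The eigenvalue $w^2/(\alpha+w)$ of $\bN$ then has argument in $(-\pi/3,-\pi/6)$, so $\bN$ is not symmetric. By Proposition~\ref{prop:scope}(a), for every choice of parameters the aggregate term is unbounded below along some trajectory. This limits the method of proof, and does not show that DAGP diverges.

\section{Conclusion}
The main theorem of \cite{SP} is true as stated, but its hypothesis is never satisfied. Its three bounds hold, with faster rates, under a frequency inequality and the stability of one quadratic test problem. These conditions cover every case in which the aggregate lower bound is valid. Guarantees for general directed graphs will need a different aggregate term or a different argument.

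\appendices
\section{Proof of Proposition~\ref{prop:scope}}

\emph{Part (a).} Along a test run, $A_k\le0$, and the partial sums of $A_k$ are bounded below by \eqref{eq:RS}. So $A_k\to0$. Then \eqref{eq:obs}, whose derivation used neither condition, gives $\bxi_k\to\bzero$. This is (C2).

If (C1) fails, then by \eqref{eq:fdi} there are a non-real $z$ with $|z|=1$ and a vector $\bpsi=\bV(z)\bu$ with $\bpsi^H\bS\bpsi<0$. With $\bell$ as in Section~\ref{sec:proof1}, $(z-1)\bell^T\bpsi=\bell^T\bP\bu=0$. Hence $\bPsi_k=\re(z^k\bpsi)$, padded with zero columns, comes from a trajectory. Since $z^2\ne1$, its aggregate term equals $\frac K2\bpsi^H\bS\bpsi+\calO(1)$, which is unbounded below.

\emph{A formula for $\bTheta$.} Put $s=z-1$, and suppose that $z\ne0,1$ and that $(s+\alpha)\bI+\bQ$ is invertible. The sequence $z^k(\by,\bg,\bdelta)$, for which $\bE_k=z^k\be$ with $\be=(s\bI+\bW)\by$, solves the recursions in \eqref{eq:dyn} exactly when
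\[
\bdelta=\tfrac\rho\mu\big((s+\alpha)\bI+\bQ\big)^{-1}\be,\qquad \bg=-s^{-1}(s\bI+\bQ)\bdelta.
\]
In that case $\be-\mu\bg-L\mu s\by=z\bT(z)\by$, where
\[
\bT(z)=\frac1z\Big[\Big(\bI+\frac\rho s(s\bI+\bQ)\big((s+\alpha)\bI+\bQ\big)^{-1}\Big)(s\bI+\bW)-L\mu s\bI\Big].
\]
Also $(z\by,\by,\bg,\bdelta)=z^2\bV(z)\by$. For $|z|=1$ we have $\re(s/z)=|s|^2/2$, so \eqref{eq:RS} and the definition of $A_k$ give
\begin{equation}\label{eq:Theta}
\bTheta(z)=\He\bT(z)-M\eta\bJ.
\end{equation}

\emph{Part (b).} Write $\bT(z)=\rho\bN/s+\bT_0(z)$, where $\bN=\bQ(\alpha\bI+\bQ)^{-1}\bW$ and $\bT_0$ is analytic at $1$. For $z=e^{it}$ we have $1/s=-\frac12-\frac i2\cot\frac t2$. Letting $t\to0$ from both sides in \eqref{eq:fdi} and \eqref{eq:Theta} shows that $\by^H\bN\by$ is real for every complex $\by$. So $\bN$ is symmetric.

Next we show that $\bN\succeq0$. By the Perron--Frobenius theorem, $\ker\bW$ is spanned by $\bone$, and $\ker\bW^T=\ker\bQ$ is spanned by a positive vector $\bpi$. Let $\bPi=\mathrm{diag}(\bpi)$. The matrices $\bPi\bW$ and $\bQ\bPi$ have nonpositive off-diagonal entries and zero row and column sums, so their quadratic forms are nonnegative. The same is then true of $\bPi^{-1}\bQ=\bPi^{-1}(\bQ\bPi)\bPi^{-1}$. If $\bN\not\succeq0$, then $\bN\by=-\lambda\bPi^2\by$ for some $\lambda>0$ and real $\by\ne\bzero$. With $\bu=(\alpha\bI+\bQ)^{-1}\bW\by$ we have $\bQ\bu=-\lambda\bPi^2\by\ne\bzero$, and we reach the contradiction
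\[
0\ge-\lambda\by^T\bPi\bW\by=(\bQ\bu)^T\bPi^{-1}(\alpha\bu+\bQ\bu)>0.
\]

By the spectral radius hypothesis, $\bT_0$ is analytic on $|z|\ge1$, including at infinity. On the unit circle, \eqref{eq:fdi} and \eqref{eq:Theta} give $\He\bT_0\succeq\rho\bN/2$. The minimum principle for harmonic functions extends this to $|z|\ge1$. There $\re(1/s)\ge-\frac12$, so $\He\bT(z)\succeq0$ whenever $|z|\ge1$ and $z\ne1$.

Now let $z^k(\by,\bg,\bdelta)$ be a complex test run with $|z|\ge1$. If $z\ne1$, then \eqref{eq:test} gives $\bT(z)\by=-L\mu\by$. So $\by=\bzero$, and hence $\bg=\bdelta=\bzero$. If $z=1$, then \eqref{eq:dyn} gives $\alpha\bdelta=\frac\rho\mu\bW\by$ and $\bQ\bdelta=\bzero$. So $\bW^T\bW\by=\bzero$, which means that $\by$ is a multiple of $\bone$ and $\bdelta=\bzero$. Then $\bg=L\by$ by \eqref{eq:test}, and $\bone^T(\bg+\bdelta)=0$ forces $\by=\bg=\bzero$. The test iteration therefore has no eigenvalue with $|z|\ge1$, which is (C2).

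\emph{Part (c).} For $w\in[0,1]$ we have $|1-\alpha-w|\le1-\alpha$. So part (b) applies, and it suffices to check \eqref{eq:fdi}. Let $|z|=1$, $z\ne1$ and $c=\re z$. On an eigenvector of $\bW$ with eigenvalue $w$, the matrix $\He\bT(z)$ acts as
\begin{equation}\label{eq:mode}
(1-L\mu)(1-c)+wc+\rho\tau_w,\qquad \tau_w=\re\frac{(s+w)^2}{zs(s+\alpha+w)}.
\end{equation}
For $w=0$, direct computation gives, for any $\alpha$,
\begin{equation}\label{eq:r0}
\tau_0=\frac{(1-c)(2c+\alpha)}{1+(1-\alpha)^2-2(1-\alpha)c}.
\end{equation}
Since $\alpha\le\frac12$, the denominator is at least $1$ when $c<0$. Hence $\tau_0\ge-2(1-c)$, and \eqref{eq:mode} is at least $(1-c)(1-L\mu-2\rho)\ge0$. On this eigenvector $\bJ$ vanishes.

For $w>0$, put $n=w^2/(\alpha+w)\le1$ and $\nu=\alpha^2/(\alpha+w)\le\alpha$. Then
\[
\frac{(s+w)^2}{s(s+\alpha+w)}=1+\frac ns-\frac\nu{s+\alpha+w}.
\]
Since $\re\frac1{zs}=-\frac12-c$ and $|s+\alpha+w|\ge\alpha$, we get $\tau_w\ge(1-n)c-\frac n2-1\ge-2$. The rest of \eqref{eq:mode} is affine in $c$, with values $w\ge w_2$ at $c=1$ and $2-2L\mu-w\ge1-2L\mu$ at $c=-1$. So \eqref{eq:mode} is at least $M\eta$, and \eqref{eq:Theta} gives $\bTheta(z)\succeq0$.\qed

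\end{document}
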